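# ON THE BEST POSSIBLE ACCURACY OF POLYGENIC PREDICTION FROM A FIXED GENOTYPE MATRIX

Claude

*Autonomous unpublished manuscript*

Polygenic risk scores (PRS) predict many highly heritable traits poorly. Accuracy formulas for particular scores leave open whether a better method could extract more from the same data. We determine the best accuracy that any method can reach with individual-level data, as a function of the sample size $n$, the number of SNPs $p$ and the number of causal SNPs $m$, when $p$ is polynomially larger than $n$. The genotype matrix need not be random. It can be any matrix with local linkage disequilibrium, small long-range correlations and nearly unrelated individuals. For a heritability $h^2<1$, we find that i) when $m\gg n/\log n$, shrinking each marginal z-score separately attains the optimal accuracy up to a factor $1+o(1)$, although that accuracy tends to zero; ii) the optimal accuracy has a phase transition exactly at $m=nh^2$; and iii) when $m=O(n/\log n)$ and $h^2\le 0.958$, it is given by an explicit equation and can be approached by convex optimization. In particular, the PRS that uses all marginal estimates is optimal if and only if $m\gg n$.

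*Keywords and phrases:* Polygenic risk score, Bayes optimality, Deterministic design, Phase transition, Spurious correlation.

## 1. Introduction.

Genome-wide association studies (GWAS) usually regress a trait on one single-nucleotide polymorphism (SNP) at a time. A PRS combines the resulting estimates to predict the trait in new individuals. Its accuracy is often far below the heritability, and Daetwyler, Villanueva and Woolliams (2008), Dudbridge (2013) and Chatterjee et al. (2013) gave formulas that explain this shortfall for specific scores.

Zhao and Zou (2019) studied the problem through the triplet $(n,p,m)$. They derived the accuracy of the score built from all SNPs (GWAS-PRS) and compared it with the score built from top-ranked SNPs (threshold-PRS). They traced the weakness of both to spurious correlation (Fan, Guo and Hao, 2012): each marginal estimate absorbs small contributions from all causal SNPs. From simulations of LASSO, ridge regression and best linear unbiased prediction, they suggested that the difficulty is fundamental for highly polygenic traits. They also concluded that thresholding helps only when $m$ is of smaller order than $n$.

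The first suggestion is not obvious. An analyst who holds the genotypes knows every spurious correlation exactly and can try to subtract its effect. Settling the question requires the accuracy of the posterior mean, and existing theory falls short in two ways.

First, exact Bayes risks for sparse effects have been derived for random designs. This holds both when $n,p,m$ are proportional (Reeves and Pfister, 2019; Barbier et al., 2019) and under sublinear sparsity (Reeves, Xu and Zadik, 2019; Luneau, Barbier and Macris, 2020). Results for fixed designs give rates (Candès and Plan, 2009), treat particular estimators (Dudeja, Sen and Lu, 2024), or concern fixed priors in a mean-field regime (Mukherjee and Sen, 2022; Lee, Deb and Mukherjee, 2025).

Second, those exact formulas determine the accuracy up to an additive $o(1)$. For a highly polygenic trait with $p\gg n$, they do not distinguish an accuracy of $n/p$ from one of $\sqrt{n/p}$.

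We obtain the optimal accuracy up to a factor $1+o(1)$ for every genotype matrix satisfying three deterministic inequalities. For $h^2\le0.958$, the results cover the whole range $1\le m\le p$. They prove the first suggestion above in a sharp form and correct the second conclusion.

## 2. Single SNP Analysis.

Let $X=[x_1,\dots,x_p]$ be a nonrandom $n\times p$ matrix with $\|x_j\|^2=n$, and let $r_{jk}=x_j^Tx_k/n$. Let $\Sigma$ be the linkage disequilibrium (LD) matrix of the population in which predictions are made. Throughout, $n\to\infty$ and $\log p/\log n\to\alpha\in(1,\infty)$.

**CONDITION 1.** *There are constants $c\in(0,1)$ and $\ell\ge1$ such that*

*(a) $\Sigma$ has unit diagonal, at most $\ell$ nonzero entries in each row, and smallest eigenvalue at least $c$;*

*(b) $\max_{j,k}|r_{jk}-\Sigma_{jk}|\le n^{-c}$;*

*(c) $\|XX^T/p-I_n\|_{\rm op}\le n^{-c}$.*

Part (c) says that the genetic relationship matrix is close to the identity. If covariates such as an intercept are projected out, $n$ is the dimension of the residual space.

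The condition holds with probability tending to one for independent individuals whose bounded standardized genotypes form independent blocks satisfying (a). Part (b) then follows from Bernstein's inequality, and part (c) from the same inequality applied to $\|X^Ta\|^2$ over a net of unit vectors $a$. The condition also holds, with $\Sigma=I_p$, for algebraic designs such as unions of mutually unbiased bases.

The trait follows the polygenic model
$$y=X\beta+\sigma g,\qquad \beta_j=\frac{h}{\sqrt m}B_j\theta_j,\qquad \sigma^2=1-h^2. \tag{1}$$
Here $g\sim N(0,I_n)$, $B_j\sim{\rm Bernoulli}(m/p)$ and $\theta_j\sim N(0,1)$ are independent. The heritability $h^2\in(0,1)$ is fixed, and $m\in[1,p]$ is the expected number of causal SNPs. Define
$$\lambda=\frac{nh^2}{m},\qquad \omega=\frac mp,\qquad \delta=\lambda\omega=\frac{nh^2}{p},\qquad L=\log\frac pn .$$
We write $G$ for an independent standard normal variable, $\phi$ for its density, and $Q(t)=E(G^2;|G|>t)$. For sequences, $a\sim b$ means $a/b\to1$.

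Put $U=X/\sqrt n=[u_1,\dots,u_p]$ and $\mu=\sqrt n\beta$. Then $y=U\mu+\sigma g$, and a causal $\mu_j$ has variance $\lambda$. Single SNP analysis produces the z-scores
$$z_j=u_j^Ty=\mu_j+\sum_{k\ne j}r_{jk}\mu_k+\sigma u_j^Tg .$$
The SNPs not in LD with SNP $j$ contribute variance $h^2+o(1)$ to the middle sum.

If this spurious term were independent normal noise, then without LD we would observe $\mu_j+G$. The posterior mean of $\mu_j$ would be
$$\eta(z)=szP(z),\quad P(z)=\frac{\omega\Lambda(z)}{1-\omega+\omega\Lambda(z)},\quad \Lambda(z)=\frac{e^{sz^2/2}}{\sqrt{1+\lambda}},\quad s=\frac{\lambda}{1+\lambda}. \tag{2}$$
This is the weight that LDpred uses for unlinked markers (Vilhjálmsson et al., 2015). However, all $p$ z-scores are functions of the same $n$ phenotypes. The question is how much of the spurious term can be recovered from the rest of the data.

## 3. PRS.

A new individual has an independent genotype vector $x_0$ with mean zero and covariance $\Sigma$, and phenotype $y_0=x_0^T\beta+\sigma g_0$ with $g_0\sim N(0,1)$. The accuracy of a predictor is its squared correlation with $y_0$, taken over the effects, the training phenotypes and the new individual. This is the population counterpart of $A_P^2$ in Zhao and Zou (2019).

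Let $A_*^2$ be the largest accuracy among all square-integrable functions of $(x_0,y)$. These may depend on $X,\Sigma,m$ and $h^2$, and there is no limit on computation. Write $\bar\mu=E(\mu\mid y)$ and $\langle a,b\rangle=E(a^T\Sigma b)$. The best predictor is $E(y_0\mid x_0,y)=x_0^T\bar\mu/\sqrt n$, and ${\rm Var}(y_0)=1$. Hence
$$A_*^2=\frac{\langle\bar\mu,\bar\mu\rangle}{n},\qquad A^2(b)=\frac{\langle\mu,b\rangle^2}{n\langle b,b\rangle}=\frac{\langle\bar\mu,b\rangle^2}{n\langle b,b\rangle}, \tag{3}$$
where $A^2(b)$ is the accuracy of the PRS $x_0^Tb$ with weights $b=b(y)$.

### 3.1. *Optimal PRS for dense signals.*

Let $J(t)=E\,\eta'(\sqrt{1+\lambda t}\,G)$.

**THEOREM 1.** *Assume model (1), Condition 1 and $\lambda=o(L)$, that is, $m\gg n/\log n$. Then*
$$\max_{j\le p}\frac{E\{\bar\mu_j-\eta(z_j)\}^2}{E\bar\mu_j^2}\to0 .$$
*The PRS with weights $\eta(z_j)$ has accuracy $\{1-o(1)\}A_*^2$, and*
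$$A_*^2\sim\frac{h^2}{p}\sum_{j,k}\Sigma_{jk}^2\,J(\Sigma_{jk}^2). \tag{4}$$

The behavior of (4) changes abruptly at $\lambda=1$.

**THEOREM 2.** *Assume model (1) and Condition 1.*

*(i) If $\limsup\lambda<1$, then*
$$A_*^2\sim\frac{nh^4}{p^2}\sum_{j,k}\frac{\Sigma_{jk}^2}{(1-\lambda^2\Sigma_{jk}^2)^{3/2}} .$$

*(ii) If $\lambda=1$, then*
$$A_*^2\sim\frac13\sqrt{\frac2\pi}\,\frac{nh^4}{p}\,L^{3/2}.$$

*(iii) If $\liminf\lambda>1$ and $\lambda=o(L)$, then*
$$A_*^2\sim\frac{2\pi h^2\,\xi\,\phi(\xi)}{(1+\lambda)\sin(\pi/\lambda)},\qquad \xi^2=\frac2\lambda\log\frac{(p-m)\sqrt{1+\lambda}}{m}.$$

Both theorems are proved in Appendix A.

**REMARK 1.** In case (iii), $A_*^2$ has order $\sqrt{L/\lambda}\,(m/p)^{m/(nh^2)}$. Thus $m$ affects only the constant when $m>nh^2$, and it determines the exponent when $m<nh^2$. LD raises the optimal accuracy in the first regime and drops out of the leading term in the second.

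**REMARK 2.** The main step is Proposition A2. It shows that the spurious term plus noise remains normal with nearly full variance, far into its tails, after conditioning on all $n-1$ directions orthogonal to $x_j$. The usual device of revealing all other effects would leave variance $1-h^2$ instead of $1$. That gives the wrong constant in (i) and the wrong exponent in (iii).

### 3.2. *GWAS-PRS and threshold-PRS.*

GWAS-PRS has weights $z_j$, and threshold-PRS has weights $z_j1(|z_j|>\tau)$.

**COROLLARY 1.** *Assume model (1) and Condition 1.*

*(i) GWAS-PRS has accuracy $A^2(z)\sim nh^4\,{\rm tr}(\Sigma^2)/p^2$. Moreover, $A^2(z)/A_*^2\to1$ if and only if $m/n\to\infty$.*

*(ii) Let $\Sigma=I_p$, let $\lambda$ be fixed, and let $A_T^2$ be the accuracy of threshold-PRS optimized over $\tau$. Then $\liminf A_T^2/A^2(z)>1$ if $\lambda>2^{2/3}-1$, and $A_T^2/A^2(z)\to1$ otherwise.*

*(iii) If in addition $\lambda>1$, then*
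$$\frac{A_T^2}{A_*^2}\to\frac{\sin(\pi/\lambda)}{\pi}(\lambda+1)^{1/\lambda}(\lambda-1)^{1-1/\lambda}.$$

**REMARK 3.** Thresholding starts to help when $m$ falls below about $1.70\,nh^2$. Its gain is polynomial in $p/n$ for any fixed $\lambda>1$, so $m$ need not be of smaller order than $n$. The difference from Theorem 2 of Zhao and Zou (2019) arises because their moment calculation treats the selected SNPs as fixed in advance.

### 3.3. *Optimal PRS for sparse signals.*

When $m$ has order $n/\log n$, the largest effects can be found and subtracted. This lowers the noise and exposes further effects. If all effects with $|\theta_j|>t$ are removed, the remaining variance is
$$v(t)=1-h^2Q(t).$$
Suppose that $\lambda/(2L)\to\kappa\in(0,\infty]$. Let $t_-\le t_+$ be the smallest and largest positive roots of
$$\kappa t^2=v(t), \tag{5}$$
with $t_-=t_+=0$ if $\kappa=\infty$.

**THEOREM 3.** *Under model (1) and Condition 1, if $\lambda/(2L)\to\kappa\in(0,\infty]$, then*
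$$h^2Q(t_+)\le\liminf A_*^2\le\limsup A_*^2\le h^2Q(t_-).$$
*For every $\epsilon>0$, a PRS obtained from a bounded number of convex penalized least squares problems has accuracy at least $h^2Q(t_+)-\epsilon-o(1)$.*

*If $h^2\le\{Q(1)+\phi(1)\}^{-1}=0.9585\ldots$, then $t_-=t_+$ for every $\kappa$. In that case $A_*^2$ converges to the unique root $a\in(0,h^2]$ of*
$$a=h^2Q\big(\sqrt{(1-a)/\kappa}\big).$$

Appendix A contains the proof.

**REMARK 4.** The range of Theorem 1 is sharp. For $\Sigma=I_p$ and $0<\kappa<\infty$, the weights $\eta(z_j)$ have limiting accuracy $h^2Q(\kappa^{-1/2})$, which is strictly below $h^2Q(t_+)$. Also, $A_*^2\to0$ if and only if $\lambda=o(L)$. So whenever the optimal accuracy tends to zero, single SNP analysis is asymptotically fully efficient.

### 3.4. *Illustration of the asymptotic limits.*

The table summarizes the results for $\Sigma=I_p$. GWAS-PRS has accuracy $\sim nh^4/p$ in every row.

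| Number of causal SNPs | Optimal accuracy | Attained by |
|---|---|---|
| $m\gg n$ | $nh^4/p$ | GWAS-PRS |
| $m=nh^2/\lambda$, $\lambda<1$ | $(nh^4/p)(1-\lambda^2)^{-3/2}$ | weights (2) |
| $m=nh^2$ | order $(n/p)L^{3/2}$ | weights (2) |
| $m=nh^2/\lambda$, $\lambda>1$ | order $\sqrt L\,(n/p)^{1/\lambda}$ | weights (2) |
| $m\asymp n/\log n$, $h^2\le0.958$ | $h^2Q(t_+)$ | iterated convex fits |
| $m\ll n/\log n$ | $h^2$ | convex fits |

At $\lambda=0.5$, thresholding gains nothing, while the optimal score improves on GWAS-PRS by a factor of $1.54$. At $\lambda=2$, $3$ and $10$, the best threshold-PRS attains $55\%$, $69\%$ and $90\%$ of the optimum. These numbers are evaluations of the limiting formulas.

## 4. Discussion.

When $m\gg n$ and $p\gg n$, the low accuracy of GWAS-PRS is a limit of the data. No method improves on it to first order, even with all individual-level data and unlimited computation. Down to $m\gg n/\log n$, the only available improvement is a better function of each z-score. Joint modeling begins to pay when $m$ has order $n/\log n$.

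Several parts of this picture have precedents. Daetwyler et al. (2010) found in simulations that the advantage of Bayesian variable selection disappears as the number of causal loci grows. Dudbridge (2013) computed the accuracy of thresholded scores for independent z-scores, allowing for selection. Ghosh et al. (2025) obtained second-order minimax results for Gaussian designs when the signal-to-noise ratio tends to zero or infinity. Equation (5) is what the Gaussian-design analyses of Luneau, Barbier and Macris (2020) and Takeuchi (2024) lead one to expect. What is new here is optimality among all methods at relative precision, through the transition at $m=nh^2$, and the validity of all three theorems for each fixed design.

The proofs also borrow ideas. Treating a score function as a conditional expectation comes from the entropic central limit theorem (Barron, 1986). Removing effects in order of size is successive cancellation, as in sparse superposition codes (Joseph and Barron, 2014). The convex step combines a version of the elastic net (Zou and Hastie, 2005) with firm shrinkage (Gao and Bruce, 1997).

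The results have limitations. Condition 1 excludes close relatives, strong uncorrected population structure, perfect LD and growing LD blocks. The asymptotics do not cover studies in which $n$ is comparable to the effective number of SNPs. The optimal scores use $m$ and $h^2$, and the one in Theorem 3 also uses $\Sigma$. For $h^2>0.9585\ldots$, there is a bounded interval of $\kappa$ on which Theorem 3 gives only bounds. The noiseless case $h^2=1$ is not covered.

## APPENDIX A: PROOF

Constants $C$ do not depend on $n$, and all error terms are uniform in the SNP indices. After decreasing $c$, we may assume $n/p\le n^{-c}$. Let $\mathcal N_j=\{k:\Sigma_{jk}\neq0\}$, which contains $j$. Condition 1 gives $\|\Sigma\|_{\rm op}\le\ell$, $|\Sigma_{jk}|\le1-c$ for $j\ne k$, and
$$\sum_kr_{jk}^2\le\|U\|_{\rm op}^2\le\frac{2p}n,\qquad \sum_{k\notin\mathcal N_j}r_{jk}^2=\frac pn\{1+O(n^{-c})\},\qquad \sum_k|r_{jk}|^3\le Cn^{-c}\frac pn. \tag{A1}$$

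### A.1. *The marginal weights.*

Let $W_t=\sqrt{1+\lambda t}\,G$ and $R(t)=E\eta(W_t)^2$. Stein's identity gives $J(t)=sE\{G^2P(W_t)\}$, so both $J$ and $R$ are nondecreasing. Put
$$\Theta=E\{G^2P(W_1)\},\qquad F=E\eta(\mu_1+G)^2 .$$
Since $\eta$ is a posterior mean, $F=E\{\mu_1\eta(\mu_1+G)\}$. Also $F$ is at least $\delta^2/(1+\delta)$, the variance explained by the best linear estimator. Thus
$$F=(1-\omega)R(0)+\omega R(1)=\delta J(1)=\delta s\Theta\ge\delta^2/2. \tag{A2}$$

**PROPOSITION A1.** *If $\lambda=o(L)$, then for $k\in\mathcal N_j$,*
$$E\{\mu_k\eta(z_j)\}=\delta\Sigma_{jk}J(\Sigma_{jk}^2)+o(F),\qquad E\eta(z_j)^2\le\{1+o(1)\}F.$$

*Proof.* The first step needs only $\lambda=O(L)$. Given $B=(B_k)$, the variable $z_j$ is centered normal with variance $V_j=\sigma^2+\lambda\sum_kr_{jk}^2B_k$. Let $t_j=\sum_k\Sigma_{jk}^2B_k\le\ell$.

The terms of $V_j$ with $k\notin\mathcal N_j$ are at most $\lambda n^{-2c}$ and have total mean $h^2+O(n^{-c})$. Given any values of $(B_k)_{k\in\mathcal N_j}$, Bernstein's inequality shows that $|V_j-1-\lambda t_j|\le n^{-c/2}$ except with probability $2\exp(-n^{c/2})$. On this event, the normal densities with variances $V_j$ and $1+\lambda t_j$ have ratio $1+o(1)$ on $|z|\le n^{c/8}$, and their tails outside that interval are smaller than any power of $n$. Hence, for every fixed $K$ and uniformly over functions $0\le\Phi(z)\le1+z^2$,
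$$E\{\Phi(z_j)\mid (B_k)_{k\in\mathcal N_j}\}=\{1+o(1)\}E\Phi(W_{t_j})+O(n^{-K}). \tag{A3}$$

We apply (A3) to $\eta^2$ and to $\eta'=sP+s^2z^2P(1-P)$. Given $B$, Stein's identity yields
$$E\{\mu_k\eta(z_j)\}=\delta r_{jk}E\{\eta'(z_j)\mid B_k=1\}.$$
It therefore suffices to show
$$E\{J(t_j)\mid B_k=1\}=J(\Sigma_{jk}^2)+o\{J(1)\},\qquad ER(t_j)\le\{1+o(1)\}F. \tag{A4}$$
By passing to subsequences, we may assume that $\lambda\to0$ or that $\lambda\ge\lambda_0>0$.

If $\lambda\to0$, then $\eta(z)/\delta\to z$ and $|\eta(z)|/\delta\le|z|e^{\lambda z^2/2}$. Dominated convergence gives $J(t)\sim\delta$ and $R(t)\sim\delta^2$ uniformly for $t\le\ell$. This proves (A4).

Now let $\lambda\ge\lambda_0$, so that $\omega\le e^{-L}/\lambda_0$. Since $P(z)\le2\omega e^{z^2/2}$ and $\lambda=o(L)$, we have $E\{G^2P(W_\ell)\}\to0$. Thus $J(\ell)=o(1)$ and $R(\ell)=o(\lambda)$. By (A2),
$$\omega J(\ell)=o\{J(1)\},\qquad \omega^2R(\ell)=o(F).$$
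This disposes of all configurations with two or more causal SNPs in $\mathcal N_j$. It remains to treat a single causal SNP other than $j$, for which we need $\omega R(1-c)=o(F)$.

Let $\Phi\ge0$ be even and nondecreasing in $|z|$. For $t\le1-c$, the ratio ${\rm Var}(W_t)/{\rm Var}(W_1)$ is at most a constant $\varrho^2<1$. Comparing the densities of $\varrho W_1$ and $W_1$ gives, for each fixed $D$,
$$E\Phi(W_t)\le C\,E\{\Phi(W_1);|G|\le D\}+Ce^{-D^2/C}E\Phi(W_1). \tag{A5}$$
Take $\Phi=\eta^2$ and multiply by $\omega$. Since $W_1$ has density $\Lambda\phi$, the first term is at most $C\omega e^{\lambda D^2/2}R(0)=o(F)$. The second is at most $Ce^{-D^2/C}F$. Letting $D\to\infty$ completes the proof. ∎

### A.2. *The spurious term cannot be recovered.*

Fix $j$, write $u=u_j$, and set
$$K=2\alpha,\qquad \varepsilon=n^{-c/8},\qquad T=C_1\sqrt L,\qquad M=c_1\sqrt L .$$
Define
$$\mathcal U=\{k\notin\mathcal N_j:|\mu_k|\le M\},\qquad w=\sigma g+\sum_{k\in\mathcal U}u_k\mu_k=\zeta u+w_\perp,$$
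where $w_\perp$ is orthogonal to $u$. Given $\mathcal U$, the effects indexed by $\mathcal U$ are independent with a symmetric law $\pi_M$ on $[-M,M]$. Its variance $\delta_M$ satisfies
$$\delta\{1-Q(M/\sqrt\lambda)\}\le\delta_M\le\delta .$$
In this subsection $v=\sigma^2+\delta_Mp/n\in[\sigma^2,1]$, and $\phi_v$ is the $N(0,v)$ density.

**PROPOSITION A2.** *For every sufficiently large constant $C_1$, there is $c_1>0$ with the following property. Outside an event of probability $O(n^{-K})$ determined by $(\mathcal U,w_\perp)$,*

*(i) $\Pr(|\zeta|>T\mid\mathcal U,w_\perp)\le n^{-K}$;*

*(ii) the conditional density of $\zeta$ given $(\mathcal U,w_\perp)$ is $\phi_v(t)\exp\{\rho(t)\}$, where $|\rho|=o(1)$ and $|\rho'|\le\varepsilon$ on $[-3T,3T]$.*

*Proof. Step 1: the covariance.* By (A1) and $\Pr(|\mu_k|>M)\le\delta/M^2$, we have $E\exp(\sum_{k\notin\mathcal U}r_{jk}^2)=O(1)$. So, outside an event of probability $O\{\exp(-n^{c/2})\}$,
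$$\sum_{k\notin\mathcal U}r_{jk}^2\le n^{c/2}.$$
Fix such a $\mathcal U$. The covariance of $w$ is $V=\sigma^2I_n+\delta_M\sum_{k\in\mathcal U}u_ku_k^T$, and
$$\|Vu-vu\|\le\delta\Big\|UU^T-\frac pnI_n\Big\|_{\rm op}+\delta\|U\|_{\rm op}\,n^{c/4}\le3n^{-c/4}. \tag{A6}$$

*Step 2: an identity for the score.* Let $f$ be the density of $w$. Its score is
$$S(w)=-\nabla\log f(w)=E(g\mid w)/\sigma .$$
Put $g_k=u_k^Tg$. For bounded $\Phi$ and $k\in\mathcal U$, resampling $\mu_k$ and then shifting $g$ gives
$$E\{\mu_k\Phi(w)\}=E\int a\,\Phi\{w+(a-\mu_k)u_k\}\,\pi_M(da)=E\{\Psi_k\Phi(w)\},$$
where
$$\Psi_k=\int a\exp\Big\{\frac{(a-\mu_k)g_k}{\sigma}-\frac{(a-\mu_k)^2}{2\sigma^2}\Big\}\pi_M(da)=\sum_{d\ge0}\frac{\gamma_d(\mu_k)H_d(g_k)}{\sigma^dd!}.$$
Here $H_d$ is the monic Hermite polynomial, and $\gamma_d(x)=\int a(a-x)^d\pi_M(da)$.

Symmetry gives $\gamma_0=0$, $\gamma_1=\delta_M$ and $\gamma_2(x)=-2\delta_Mx$. Subtracting $\int a(-x)^d\pi_M(da)=0$ gives
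$$|\gamma_d(x)|\le\delta d(2M)^{d-1}\qquad\text{for }|x|\le M .$$

Now take conditional expectations in $u^Tw=\sigma u^Tg+\sum_{k\in\mathcal U}r_{jk}\mu_k$, and use $E(\mu_k\mid w)=E(\Psi_k\mid w)$. This yields
$$u^Tw=u^TVS(w)+E\Big(\sum_{d\ge2}\Xi_d\,\Big|\,w\Big),\qquad \Xi_d=\sum_{k\in\mathcal U}\frac{r_{jk}\gamma_d(\mu_k)H_d(g_k)}{\sigma^dd!}. \tag{A7}$$

*Step 3: moments of the remainder.* Fix $q\ge2$, and write $\|\cdot\|_q$ for the $L^q$ norm. Given $g$, the variable $\Xi_2$ is a sum of independent symmetric terms. The inequalities of Khintchine and Minkowski give
$$\|\Xi_2\|_q\le C_q\delta M\sqrt{p/n}\le C_qMn^{-c/2}.$$

For $d\ge3$, we use $EH_d(g_k)H_d(g_l)=d!\,r_{kl}^d$. The matrix $(r_{kl}^d)$ has operator norm at most $\max_k\sum_l|r_{kl}|^3$. By (A1),
$$E(\Xi_d^2\mid\mu)\le\frac{\delta^2d^2(2M)^{2d-2}}{\sigma^{2d}d!}\cdot\frac{2p}{n}\cdot Cn^{-c}\frac pn\le Cn^{-c}\frac{d^2(2M/\sigma)^{2d}}{d!}.$$

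Given $\mu$, the variable $\Xi_d$ lies in the $d$th Wiener chaos of $g$. Every variable in that chaos satisfies $\|\cdot\|_q\le(q-1)^{d/2}\|\cdot\|_2$ (Janson, 1997, Theorem 5.10). The Cauchy–Schwarz inequality gives $\sum_dd\,x^d/\sqrt{d!}\le2e^{8x^2}$, so
$$\sum_{d\ge3}\|\Xi_d\|_q\le Cn^{-c/2}\exp(32qM^2/\sigma^2).$$
Choose $c_1$, depending on $q$, so that the exponential is at most $n^{c/4}$. Define
$$\Delta(w)=u^TS(w)-u^Tw/v .$$
By (A6), (A7) and the conditional Jensen inequality,
$$\|\Delta(w)\|_q\le C_qn^{-c/4}. \tag{A8}$$
The exponent in (A8) does not depend on $q$.

*Step 4: control along a line.* A shift of $g$, the Cauchy–Schwarz inequality and (A8) give
$$\Pr\{|\Delta(w+tu)|>\varepsilon/2\}\le C_qe^{t^2/(2\sigma^2)}n^{-qc/16}.$$
For $|t|\le4T$, the exponential factor is at most a power of $n$ that does not depend on $q$.

The derivative of $u^TS$ in direction $u$ equals $\sigma^{-2}-\sigma^{-4}{\rm Var}(\sum_{k\in\mathcal U}r_{jk}\mu_k\mid w)$. It is therefore $O(p^2M^2)$ everywhere. Take a union bound over a grid of mesh $p^{-4}$, and choose $q$ large. Then
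$$\Pr\Big\{\sup_{|t|\le4T}|\Delta(w+tu)|>\varepsilon\Big\}\le n^{-2K}.$$
Also $Ee^{t\zeta}\le e^{3t^2}$ for $|t|\le n^c/M$. Hence $\Pr(|\zeta|>T)\le2e^{-T^2/12}\le n^{-2K}$ when $C_1$ is large. The constants are chosen in the order $C_1,q,c_1$.

By Markov's inequality, outside a set of $w_\perp$ of probability $2n^{-K}$, the union of these two exceptional events has conditional probability at most $n^{-K}$. For such $w_\perp$, part (i) holds and $|\Delta(w_\perp+tu)|\le\varepsilon$ for all $|t|\le3T$.

The conditional density of $\zeta$ is proportional to $f(w_\perp+tu)$, so $\rho'(t)=-\Delta(w_\perp+tu)$. Both this density and $\phi_v$ put mass $1-o(1)$ on $[-3T,3T]$, and $\varepsilon T\to0$. Therefore $\rho=o(1)$ on that interval. ∎

**PROPOSITION A3.** *If $\lambda=o(L)$, then $E\bar\mu_j^2\le\{1+o(1)\}F$.*

*Proof.* Let $\nu=L/\lambda\to\infty$. We have $P(W_1)\ge1/2$ whenever $G^2\ge C\nu$, and $s\ge e^{-\nu}$. Thus $s\Theta\ge e^{-C_0\nu}$ for a constant $C_0$. Since $Q(t)\le Ce^{-t^2/4}$, we can choose $C_1$ so large that
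$$\chi^2:=E(\mu_j^2;|\mu_j|>T)=\delta Q(C_1\sqrt\nu)=o(F).$$

Reveal $\mathcal U$ and all $\mu_k$ with $k\notin\mathcal U\cup\{j\}$. By Jensen's inequality, this can only increase the second moment of the posterior mean of $\mu_j$. The data then reduce to $w_\perp$ and $Z=\mu_j+\zeta$, and $\mu_j$ is independent of $(\mathcal U,w)$. The exceptional event of Proposition A2 contributes $O(\delta n^{-K})=o(F)$. Fix $(\mathcal U,w_\perp)$ outside it.

Let $\pi_0$ be the law of $\mu_j$, and set
$$a_i(z)=\int_{|a|\le T}a^i\phi_v(z-a)\,\pi_0(da),\qquad \bar a=\pi_0*\phi_v,\qquad N=|a_1|+2\varepsilon a_2 .$$
For $|z|\le2T$ and $|a|\le T$, Proposition A2 gives $|e^{\rho(z-a)-\rho(z)}-1|\le2\varepsilon|a|$. Using part (i) of that proposition for $|z|>2T$, we get
$$E\big[E\{\mu_j1(|\mu_j|\le T)\mid Z\}^2\big]\le\{1+o(1)\}\int_{-2T}^{2T}\frac{N^2}{a_0}\,dz+T^2n^{-K}.$$
The last term is $o(F)$ by (A2). Because $N\le2Ta_0$, replacing the denominator $a_0$ by $\bar a$ changes the integral by at most $4T^2\int(\bar a-a_0)\le4\chi^2$.

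Now consider the scalar model $Z'=\mu_j+\sqrt vG$, in which $Z'$ has density $\bar a$. The posterior mean is $s_vZ'P_v(Z')$, where $s_v=\lambda/(v+\lambda)$ and $P_v$ is the posterior probability that $B_j=1$. Let $F_v$ be its second moment.

On $|Z'|\le2T$, we have $E(\mu_j^2\mid Z')\le(1+4T^2)s_vP_v(Z')$. Since $P_v$ is nondecreasing in $|z|$, Chebyshev's association inequality gives $\sigma^2E\{s_vP_v(Z')\}^2\le F_v$. By Minkowski's inequality,
$$\Big(\int_{-2T}^{2T}\frac{N^2}{\bar a}\,dz\Big)^{1/2}\le\sqrt{F_v}+\chi+C\varepsilon T^2\sqrt{F_v}.$$
The omitted part $\mu_j1(|\mu_j|>T)$ has $L^2$ norm $\chi$. It only remains to show that $F_v\le\{1+o(1)\}F$.

As in (A2), $F_v=\delta s_vE\{G^2P_v(\sqrt{v+\lambda}\,G)\}$. Comparing posterior odds gives $P_v(\sqrt{v+\lambda}\,G)\le P(W_1/\sqrt v)$, and $s_v\le s/v$. A change of variable and Hölder's inequality yield
$$F_v\le\delta s\,E\{G^2P(W_1)e^{(1-v)G^2/2}\}\le F\Big\{\frac{E(G^2e^{G^2/4})}{\Theta}\Big\}^{2(1-v)}.$$
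Here $1-v\le Q(c_1\sqrt\nu)$ and $\log(1/\Theta)\le C_0\nu$. The last factor therefore tends to one. ∎

### A.3. *Proofs of Theorems 1 and 2.*

Since $\eta(z_j)$ is a function of $y$, Propositions A1 and A3 give
$$E\{\bar\mu_j-\eta(z_j)\}^2=E\bar\mu_j^2-2E\{\mu_j\eta(z_j)\}+E\eta(z_j)^2=o(F).$$
Together with the Cauchy–Schwarz inequality, they also give $E\bar\mu_j^2\sim F$. Because $\|\Sigma\|_{\rm op}\le\ell$,
$$\langle\bar\mu,\bar\mu\rangle=\langle\mu,\eta(z)\rangle+o(pF)=\delta\sum_{j,k}\Sigma_{jk}^2J(\Sigma_{jk}^2)+o(pF).$$
The diagonal terms alone contribute $pF$, so the error is negligible. Likewise $\langle\bar\mu-\eta(z),\bar\mu-\eta(z)\rangle=o(pF)$. Theorem 1 now follows from (3). The proof of Proposition A1 showed that $J(1)\to0$, so $A_*^2\to0$ in this regime.

For Theorem 2(i), write
$$\frac{J(t)}\delta=\frac1{1+\lambda}E\frac{G^2\Lambda(W_t)}{1-\omega+\omega\Lambda(W_t)} .$$
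The denominator inside the expectation tends to one pointwise and is at least $2^{-1/2}$. A Gaussian integral gives
$$E\{G^2\Lambda(W_t)\}=(1+\lambda)(1-\lambda^2t)^{-3/2}.$$
By dominated convergence, $J(t)\sim\delta(1-\lambda^2t)^{-3/2}$ uniformly for $t\le1$. Substituting in (4) proves (i).

In cases (ii) and (iii), $\xi\to\infty$ and $P(W_1)=\{1+e^{-\lambda(G^2-\xi^2)/2}\}^{-1}$. The substitution $x=(G^2-\xi^2)/2$ gives
$$\Theta=2\xi\phi(\xi)\int_{-\xi^2/2}^\infty\sqrt{1+2x/\xi^2}\,\frac{e^{-x}}{1+e^{-\lambda x}}\,dx .$$
In case (iii), dominated convergence shows that the integral is asymptotic to
$$\int_{-\infty}^\infty\frac{e^{-x}}{1+e^{-\lambda x}}\,dx=\frac{\pi}{\lambda\sin(\pi/\lambda)} .$$
In case (ii), the integral is asymptotic to $\xi^2/3$, with $\xi^2\sim2L$ and $\phi(\xi)\sim\omega/(2\sqrt\pi)$. In both cases, the diagonal part $h^2s\Theta$ of (4) is asymptotic to the stated expression.

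For the off-diagonal part, apply (A5) to $\Phi(z)=z\eta(z)$ and use $t/(1+\lambda t)\le1/(1+\lambda)$. For $t\le1-c$, this gives
$$tJ(t)\le Cs\,\omega e^{\lambda D^2/2}+Ce^{-D^2/C}J(1).$$
We have $\Theta/\omega\to\infty$ in case (ii), and $\Theta\ge\omega^{1/\lambda+o(1)}$ in case (iii). So the first term is $o\{J(1)\}$ for each fixed $D$. Letting $D\to\infty$ proves Theorem 2. ∎

### A.4. *Proof of Theorem 3.*

Here $\lambda\to\infty$, and $\omega\le e^{-L}$ for large $n$. For a fixed odd function $\psi$ with $|\psi(\theta)|\le|\theta|$, define
$$\mu_k^\psi=\sqrt\lambda B_k\psi(\theta_k),\qquad y^\psi=U\mu^\psi+\sigma g,\qquad v_\psi=\sigma^2+h^2E\psi(G)^2,$$
$$Y_j^\psi=\sigma u_j^Tg+\sum_{k\notin\mathcal N_j}r_{jk}\mu_k^\psi .$$
The variable $Y_j^\psi$ has bounded variance and is independent of the effects in $\mathcal N_j$.

If $|a|\le n^{c/2}/\sqrt\lambda$, then $|ar_{jk}|\sqrt\lambda\le n^{-c/2}$ for $k\notin\mathcal N_j$. Expanding each moment generating function and using (A1) gives
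$$Ee^{aY_j^\psi}\le\exp[\{v_\psi+o(1)\}a^2/2].$$
For fixed $t>0$, Chernoff's bound with $a=\min(t\sqrt\lambda/v_\psi,\ n^{c/2}/\sqrt\lambda)$ yields
$$\Pr(|Y_j^\psi|\ge t\sqrt\lambda)+E(|Y_j^\psi|-t\sqrt\lambda)_+^2\le\exp\Big[-\{1-o(1)\}\frac{\lambda t^2}{2v_\psi}\Big]+\exp(-n^{c/4}). \tag{A9}$$

**PROPOSITION A4.** *Let $\kappa<\infty$ and $0<t_0<t_-$. Put $\Pi_j=\Pr(B_j=1,|\theta_j|\le t_0\mid y)$. Then $\sum_jE\Pi_j^2=o(m)$.*

*Proof.* The idea is that simple tests, too weak to locate these effects, already account for all the information that $y$ can carry about them.

Let $\gamma=1-\max_{t\le t_0}\kappa t^2/v(t)>0$. Take a grid $\tau_i=i\vartheta$ for $0\le i\le k$, with $\tau_k=t_0$. Let $\mu^{(i)}$ have entries $\mu_j1(|\theta_j|>\tau_i)$. Define
$$\mathcal E_{ji}=\{B_j=1,\ \tau_{i-1}<|\theta_j|\le\tau_i\},\qquad \omega_i=\Pr(\mathcal E_{ji}),$$
$$\omega_i'=\Pr(\mathcal E_{ji}\mid\mu_j^{(i)}=0)\le2\omega_i,\qquad D_{ji}=\log\frac{\Pr(\mathcal E_{ji}\mid y,\mu^{(i)})}{\omega_i'} .$$

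Write $I$ for mutual information. We have $E\|y-U\mu^{(k)}\|^2=nv(t_0)$. The Gaussian maximum entropy bound and the chain rule give
$$\frac n2\log\frac{v(t_0)}{\sigma^2}\ge I(\mu;y\mid\mu^{(k)})=\sum_iI(\mu^{(i-1)};y\mid\mu^{(i)})\ge\sum_{j,i}I(1_{\mathcal E_{ji}};y\mid\mu^{(i)}).$$
The last step uses independence of the coordinates given $\mu^{(i)}$. In each term, the complement of $\mathcal E_{ji}$ makes a nonnegative expected contribution, because $x\log(x/x')\ge x-x'$. Hence
$$\frac n2\log\frac{v(t_0)}{\sigma^2}\ge\sum_{j,i}\omega_iE(D_{ji}\mid\mathcal E_{ji}). \tag{A10}$$

For any event $\mathcal A$ determined by $(y,\mu^{(i)})$, conditioning on these variables shows that
$$\Pr(\mathcal A,\ D_{ji}\le d\mid\mathcal E_{ji})\le2e^d\Pr(\mathcal A). \tag{A11}$$
In particular, the negative part of $D_{ji}$ has conditional mean at most $2$. Now take
$$\mathcal A=\{|u_j^T(y-U\mu^{(i)})|\ge(\tau_i-2\vartheta)_+\sqrt\lambda\},\qquad d_i=\frac{\kappa(\tau_i-2\vartheta)_+^2}{v(\tau_i)}\le1-\gamma .$$
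Given $\mathcal E_{ji}$, no other SNP in $\mathcal N_j$ is causal with probability $1-o(1)$. Chebyshev's inequality then gives $\Pr(\mathcal A\mid\mathcal E_{ji})\to1$. By (A9) and $\omega\le e^{-L}$, we have $\Pr(\mathcal A)\le e^{-\{d_i-o(1)\}L}$.

Thus (A11) shows that $D_{ji}/L\ge d_i-o(1)$ with conditional probability tending to one. Put $e_{ji}=\Pr\{D_{ji}>(1-\gamma/2)L\mid\mathcal E_{ji}\}$. Then
$$E(D_{ji}\mid\mathcal E_{ji})\ge L\{d_i+\gamma e_{ji}/2-o(1)\}.$$
Since $v'(t)=2h^2t^2\phi(t)$,
$$\sum_{j,i}\omega_id_i\ge m\Big\{\kappa\int_0^{t_0}\frac{2t^2\phi(t)}{v(t)}dt-C\vartheta\Big\}=m\Big\{\frac{\kappa}{h^2}\log\frac{v(t_0)}{\sigma^2}-C\vartheta\Big\}.$$
Also $Lm\kappa/h^2\sim n/2$. The leading terms in (A10) therefore cancel, leaving
$$\sum_{j,i}\omega_ie_{ji}\le\{C\vartheta+o(1)\}m,$$
with $C$ independent of $\vartheta$.

Finally, apply (A11) to $\mathcal A=\{\Pi_j>\vartheta\}$, which has probability at most $\omega/\vartheta$. This gives $\Pr(\Pi_j>\vartheta\mid\mathcal E_{ji})\le e_{ji}+o(1)$. Consequently
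$$\sum_jE\Pi_j^2=\sum_{j,i}\omega_iE(\Pi_j\mid\mathcal E_{ji})\le\{C\vartheta+o(1)\}m .$$
The left side does not depend on $\vartheta$, so we may let $\vartheta\to0$. ∎

The posterior mean of $\mu_j1(|\theta_j|\le t_0)$ is at most $t_0\sqrt\lambda\,\Pi_j$ in absolute value. By Proposition A4, the vector of these posterior means has expected squared norm $o(\lambda m)=o(n)$. The remaining effects satisfy $\langle\mu^{(k)},\mu^{(k)}\rangle=nh^2Q(t_0)$. Jensen's inequality gives $\limsup A_*^2\le h^2Q(t_0)$, and letting $t_0\uparrow t_-$ proves the upper bound. For $\kappa=\infty$, the upper bound $h^2$ is immediate.

The lower bound uses an estimation step that tolerates arbitrary small errors from earlier steps.

**PROPOSITION A5.** *Suppose that $\hat y$ is a function of $y$ with $E\|\hat y-y^\psi\|^2=o(n)$. Let $t>0$ satisfy $\kappa t^2>v_\psi$, and put $\psi_{[t]}={\rm sign}(\psi)(|\psi|-t)_+$. Let $\hat b$ minimize*
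$$\tfrac12\|\hat y-Ub\|^2+\tfrac12b^T\Sigma b+t\sqrt\lambda\,\|b\|_1 .$$
*Then $d=\hat b-\tfrac12\mu^{\psi_{[t]}}$ satisfies $E(\|Ud\|^2+d^T\Sigma d)=o(n)$.*

*Proof.* Let $b^*=\tfrac12\mu^{\psi_{[t]}}$ and $\tilde\psi=\psi-\tfrac12\psi_{[t]}$, so that $v_{\tilde\psi}\le v_\psi$. By Condition 1(b),
$$\Gamma:=U^T(y^\psi-Ub^*)-\Sigma b^*=Y^{\tilde\psi}+\Sigma\mu^{\psi-\psi_{[t]}}+e,\qquad E\|e\|^2\le p\ell\delta n^{-2c}=o(n).$$
The function $\psi-\psi_{[t]}$ is $\psi$ clipped to $[-t,t]$. Let $\mathcal C=\prod_j\mathcal C_j$ be the subdifferential of $t\sqrt\lambda\|\cdot\|_1$ at $b^*$. We bound the expected squared distance from $\Gamma-e$ to $\mathcal C$ one coordinate at a time.

- If $\mathcal N_j$ contains no causal SNP, the distance is $(|Y_j^{\tilde\psi}|-t\sqrt\lambda)_+$. By (A9) and $\kappa t^2>v_\psi$, these coordinates contribute $o(pe^{-L})=o(n)$.
- If it contains exactly one, then $(\Sigma\mu^{\psi-\psi_{[t]}})_j\in\mathcal C_j$, whether or not that SNP is $j$. The distance is at most $|Y_j^{\tilde\psi}|$, and the contribution is $O(m)=o(n)$.
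- If it contains two or more, the distance is at most $|Y_j^{\tilde\psi}|+(\ell+1)t\sqrt\lambda$. The contribution is $O(p\omega^2\lambda)=o(n)$.

So there is $\Gamma^*\in\mathcal C$ with $E\|\Gamma-\Gamma^*\|^2=o(n)$. The optimality condition for $\hat b$ and monotonicity of the subdifferential give
$$\|Ud\|^2+d^T\Sigma d\le(\hat y-y^\psi)^TUd+(\Gamma-\Gamma^*)^Td .$$
Since $\Sigma\succeq cI_p$, the left side is at most $\|\hat y-y^\psi\|^2+\|\Gamma-\Gamma^*\|^2/c$. ∎

Fix $t_*>t_+$. We have $\kappa t^2>v(t)$ for all $t\ge t_*$. By continuity, there are finitely many thresholds $t_1>\dots>t_k=t_*$ with
$$\kappa t_1^2>1,\qquad \kappa t_{i+1}^2>v(t_i).$$
Fix a small $\vartheta>0$, and start from $\psi(\theta)=\theta$, $\hat y=y$ and $b=0$.

At step $i$, apply Proposition A5 at the thresholds $t_i$ and $t_i+\vartheta$, obtaining $\hat b$ and $\hat b'$. Set
$$b_i=\frac{2\{(t_i+\vartheta)\hat b-t_i\hat b'\}}{\vartheta},\qquad \psi^\circ=\frac{(t_i+\vartheta)\psi_{[t_i]}-t_i\psi_{[t_i+\vartheta]}}{\vartheta}.$$
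Then $b_i$ estimates $\mu^{\psi^\circ}$ with error $o(n)$ in both norms of the proposition. The function $\psi^\circ$ equals $0$ where $|\psi|\le t_i$, equals $\psi$ where $|\psi|\ge t_i+\vartheta$, and lies between $0$ and $\psi$ elsewhere. Replace $(\psi,\hat y,b)$ by $(\psi-\psi^\circ,\ \hat y-Ub_i,\ b+b_i)$.

By induction, after step $i$ we have $\psi(\theta)=\theta$ for $|\theta|\le t_i$. We also have $\psi(\theta)=0$ for all larger $|\theta|$ outside $\bigcup_{l\le i}[t_l,t_l+\vartheta]$. Hence $v_\psi\le v(t_i)+O(k\vartheta)$, and the next step is valid when $\vartheta$ is small. After the last step,
$$A^2(b)\ge h^2-\frac{\langle\mu-b,\mu-b\rangle}n\ge h^2Q(t_*)-O(k\vartheta)-o(1).$$
Letting $\vartheta\to0$ and then $t_*\downarrow t_+$ proves the lower bound and the computational claim.

For uniqueness, the derivative of $t^2/v(t)$ has the sign of $1-h^2\{Q(t)+t^3\phi(t)\}$. The function in braces has derivative $t^2(1-t^2)\phi(t)$, so its unique maximum is at $t=1$. Thus $t^2/v(t)$ is strictly increasing when $h^2\{Q(1)+\phi(1)\}\le1$. This proves Theorem 3. ∎

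To verify Remark 4, take $\Sigma=I_p$ and $0<\kappa<\infty$. Then (A3) gives $E\{\mu_j\eta(z_j)\}\sim F\sim E\eta(z_j)^2$, so $A^2\{\eta(z)\}\sim h^2s\Theta$. Since $\lambda\to\infty$ and $\xi^2\to1/\kappa$, this converges to $h^2Q(\kappa^{-1/2})$. Equation (5) gives $t_+<\kappa^{-1/2}$.

### A.5. *Proof of Corollary 1.*

By Condition 1(c), $E(yy^T)$ differs from $I_n$ by $O(n^{-c})$ in operator norm. Therefore
$$\langle\mu,z\rangle=\delta\,{\rm tr}(U\Sigma U^T),\qquad \langle z,z\rangle\sim{\rm tr}(U\Sigma U^T)\sim{\rm tr}(\Sigma^2).$$
This gives the formula for $A^2(z)$. By Theorem 2(i), $A_*^2/A^2(z)\to1$ if $\lambda\to0$.

Otherwise, pass to a subsequence on which $\lambda$ has a positive, possibly infinite, limit. If the limit is below one, Theorem 2(i) shows that the ratio stays bounded away from one. If the limit equals one, the ratio diverges by (4) and Fatou's lemma. If the limit exceeds one, it diverges by Theorem 2(iii) or Theorem 3. This proves (i).

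Now let $\Sigma=I_p$, fix $\lambda$, and put $a=\sqrt{1+\lambda}$. By the Cauchy–Schwarz inequality, threshold-PRS has accuracy at most $n^{-1}\sum_jE(\mu_j^2;|z_j|>\tau)$. This is $o(n/p)$ for $\tau>C\sqrt L$ when $C$ is large.

For $\tau\le C\sqrt L$, we use (A3), the concentration of $V_j$, and the identity
$$E(\mu_jz_j;|z_j|>\tau)=\delta E\{Q(\tau/\sqrt{V_j})\mid B_j=1\}.$$
Uniformly in such $\tau$, the accuracy is asymptotic to
$$\frac{nh^4}{p}\cdot\frac{Q(\tau/a)^2}{(1-\omega)Q(\tau)+\omega a^2Q(\tau/a)} . \tag{A12}$$

The function $Q/\phi$ has derivative $2t\Pr(G>t)/\phi(t)>0$. Hence $(-\log Q)'/t^2=2\phi/Q$ is decreasing, and so is $-t^{-3}\log Q(t)$. It follows that
$$\frac{\log Q(\tau)}{\log Q(\tau/a)}\le a^3,$$
with equality in the limit $\tau\to0$. So $Q(\tau/a)^2>Q(\tau)$ for some $\tau$ if and only if $a^3>2$. Since $\omega\to0$, this proves (ii).

For (iii), bounded thresholds give accuracy $O(n/p)=o(A_*^2)$. When $x=\tau/a\to\infty$, we use $Q(x)\sim2x\phi(x)$ and put $\varpi=e^{-\lambda(x^2-\xi^2)/2}/(1+\lambda)$. Then (A12) is asymptotic to
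$$2h^2\xi\phi(\xi)\,s(1+\lambda)^{1/\lambda}\cdot\frac x\xi\cdot\frac{\varpi^{1/\lambda}}{1+\varpi}.$$
We have $x/\xi\le1+C(1+|\log\varpi|)/\xi^2$, and $x/\xi\to1$ for fixed $\varpi$. The supremum is therefore asymptotically attained at $\varpi=1/(\lambda-1)$, which maximizes the last factor. Dividing by the expression in Theorem 2(iii) completes the proof. ∎
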